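# Recovering from a Frozen, Negated ReLU Layer: A Sharp Lower Bound for Noisy Gradient Methods and the Role of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning by weight negation relies on the negated layer remaining as useful as the original. Khalil et al. proved this for odd, even and sigmoid-like activations, and conjectured an approximate version for ReLU. We study the conjecture quantitatively. A first layer of $m$ ReLU neurons is negated and frozen. A head of any architecture is then trained with clipped, noisy gradients to reproduce a linear readout of the original layer, up to root mean squared error $\varepsilon$. Suppose that, on the data, the layer's Jacobian has singular values in $[1/\kappa,1]$ both before and after negation. For fixed $\kappa>1$ and $\varepsilon$, and large $m$, the worst-case number of steps lies between $m^{\alpha-6\kappa}$ and $m^{\alpha+6\kappa}$, where $\alpha=\ln\frac1\varepsilon\big/\ln\frac{\kappa+1}{\kappa-1}$. Without negation, $O(m/\varepsilon^4)$ steps suffice. Recovery therefore has no polynomial bound, even for injective layers that are nearly isometric on the data. We also show that symmetry removes this obstruction. If the pre-activations are within total variation distance $\delta$ of their negatives, polynomially many steps reach mean squared error $30\kappa^2\sqrt\delta+\varepsilon^2$.

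## 1. Introduction

Federated unlearning removes a participant's contribution from a trained model. The NoT algorithm of Khalil et al. [1] multiplies the weights of one layer, usually the first, by $-1$ and then fine-tunes. Its fast recovery is attributed to two properties. The first is *Jacobian control*, which for the later layers is bounded through the total variation distance $\mathrm{TV}(Y,-Y)$ of the pre-activations $Y$. The second is preservation of *layer-wise optimality*: if the negated layer is frozen and the other layers are reinitialized, training should still reach a good model. Theorem 4 of [1] establishes the second property when an affine map compensates for the sign change. For ReLU, an approximate version is left as a conjecture [1, Section 5.2].

Without further assumptions the conjecture fails for a simple reason: negation can switch every neuron off. We therefore consider well-conditioned layers, for which an exact head exists after negation. The question is whether training can find a good head in polynomially many steps.

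Our **contributions** are the following:

- **A lower bound.** For every condition number $\kappa>1$, noisy gradient methods need superpolynomially many steps in the worst case. The head may have any depth, width and weight norm. We determine the exponent up to an additive $6\kappa$, so its leading constant as $\varepsilon\to0$ is exact.
- **A barrier for other algorithms.** Polynomial-time recovery from labeled samples, for any fixed $\kappa>1$, would learn juntas of logarithmic size in polynomial time.
- **An algorithm under symmetry.** For well-conditioned layers and linear readouts, recovery is polynomial whenever $Y$ and $-Y$ have the same law. Thus the quantity that [1] uses for Jacobian control also governs layer-wise optimality.

## 2. Related Work

**Unlearning by Fine-Tuning.** Negation appears in recent studies of federated unlearning [2, 3]. Limits of plain fine-tuning are known for linear models [4], but they concern forgetting. *We study recovery, and know of no earlier resolution of the ReLU conjecture.*

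**Inverting ReLU Layers.** Puthawala et al. [5] characterize injective layers, and Freeman and Haider [6] bound their lower Lipschitz constants. Arora et al. [7] approximately invert random layers with the transposed matrix. Such decoders use the weights, whereas a reinitialized head sees only the layer's outputs. Wu et al. [8] learn the output distribution of a layer with Gaussian inputs. Ge et al. [9] exploit symmetric inputs, but observe those inputs.

**Learning with Missing Data.** ReLU hides the negative coordinates of a vector that lies in a subspace. The closest algorithmic work is therefore that of Hazan, Livni and Mansour [10] on low-rank data with missing entries. They expand a pattern-dependent inverse as a power series; see also [11]. Our general upper bound uses their idea, with Chebyshev polynomials. *The new parts are the matching lower bound and the polynomial algorithm under symmetry.*

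**Techniques.** The difficulty of parities for statistical and gradient methods is classical [12, 13], and intermediate values are known to make them easy [14]. Our comparison with training on uninformative labels follows Abbe and Sandon [15]. Our algorithm uses the potential argument of regularity and multicalibration [16, 17]. Optimizing a loss against a fitted model of the data follows [18].

## 3. Preliminaries

Let $\sigma(z)=\max(z,0)$ act coordinatewise. The original layer has weights $W\in\mathbb R^{m\times d}$, and the negated layer has weights $V=-W$. For a random input $X$, put $Y=WX$ and $S=\{i:(VX)_i>0\}$. The matrix $V_S$ consists of the rows indexed by $S$. Unmarked norms are Euclidean or spectral. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Definition 1 ($\kappa$-task).** A $\kappa$-task consists of $W$, a readout $a\in\mathbb R^m$ with $\|a\|\le1$, and a law for $X$. Almost surely, $\|X\|\le1$, no coordinate of $Y$ vanishes, and
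$$\kappa^{-2}I\preceq V_S^\top V_S\preceq I,\qquad \kappa^{-2}I\preceq V_{S^c}^\top V_{S^c}\preceq I. \tag{1}$$
The *features* are $y=\sigma(VX)$ and the *label* is $f=a^\top\sigma(WX)$.

The original model has zero loss on such a task. Condition (1) quantifies the dynamical isometry discussed in [1]. It implies $\|y\|\le1$, $\|\sigma(WX)\|\le1$, $|f|\le1$ and $\|V\|^2\le2$.

**Definition 2 (Learner).** At step $t=1,\dots,T$, a learner with noise $\tau>0$ chooses a measurable map $\phi_t(y,f)$ into the unit ball of a Euclidean space of any finite dimension. It receives
$$\mathbb E\,\phi_t(y,f)+\tau\xi_t,$$
where the $\xi_t$ are independent standard Gaussian vectors. Its choices may be adaptive and randomized. It knows $m$ and $\kappa$ but does not read $W$. Finally it outputs a head $h$. Its *risk* is $\mathbb E(h(y)-f)^2$, averaged also over the run.

Taking $\phi_t$ to be a clipped per-example gradient covers Langevin training, momentum and adaptive optimizers on any head. The initialization is arbitrary as long as it does not depend on $W$.

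Let $T^*(m,\kappa,\varepsilon)$ be the least $T\ge1$ for which a learner with $\tau=1$ has risk at most $\varepsilon^2$ on every $\kappa$-task with at most $m$ neurons. Throughout,
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}.$$

If the layer is not negated, the label is linear in the features. Projected stochastic gradient descent on the absolute loss then reaches risk $\varepsilon^2$ in $O(m/\varepsilon^4)$ steps.

> We read the conjecture as the claim that, after negation, a number of steps polynomial in $m$, $\kappa$ and $1/\varepsilon$ still suffices.

## 4. The Cost of Recovery

### 4.1 The Need for Many Steps

**Theorem 1.** *Let $\kappa>1$ and $\delta\in(0,1]$. Let $k\ge4$ be an integer and $R\ge2$ an even integer. There are a number $\gamma\ge\rho^{k-1}/\sqrt{40}$ and a finite family of $\kappa$-tasks, with $m=3d=12kR$ and a common readout, such that:*

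1. *In each task, $\mathrm{TV}(Y,-Y)\le\delta$. Both maps $x\mapsto\sigma(\pm Wx)$ are bi-Lipschitz on $\mathbb R^d$, with constants $1/(4\kappa)$ and $\sqrt2$.*
2. *The label belongs to $\{\pm\gamma\}$ with probability $\delta$ and is zero otherwise. On the data it is a linear function of $X$, with coefficient norm at most $\sqrt2$.*
3. *Every $T$-step learner with noise $\tau$ has, on some task in the family, risk at least*
$$\frac{\delta\gamma^2}{2}\Big[1-\Big(1+\frac{\sqrt T}{\tau}\Big)R^{(3-k)/2}\Big].$$

*(See Appendices A and B for the proof.)*

By the first item, negation loses no information. By the second, retraining on the raw inputs takes only $O(m/\varepsilon^4)$ steps. Since the readout is common to the family, keeping the old head does not help.

The layer is built from hidden chains of neurons. Along each chain, the originally active neurons display the running product of a sequence of signs. Negation switches them off and activates neurons that display only the individual signs. The head must then discover the chains.

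The exponent in Theorem 1 is essentially the largest possible.

**Theorem 2.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$,*
$$m^{\alpha-6\kappa}\le T^*(m,\kappa,\varepsilon)\le m^{\alpha+6\kappa}.$$
*(See Appendix C for the proof.)*

Since $\alpha\to\infty$ as $\varepsilon\to0$, the polynomial reading of the conjecture is false for every $\kappa>1$. At $\kappa=1$ it is true, because (1) gives $X=V^\top y$, and so $f=a^\top(y-VV^\top y)$ is linear in $y$.

The cost can also be exponential at constant accuracy. Take $\delta=1$, $R=2$ and $\kappa=2k=m/12$ in Theorem 1. Then $\rho^{k-1}\ge1/e$ and $\gamma\ge1/18$, so $T^*(m,m/12,1/36)\ge2^{\Omega(m)}$.

### 4.2 Can Other Algorithms Do Better?

An algorithm that inspects individual samples falls outside Definition 2. The same construction gives a conditional barrier for such algorithms. A *$k$-junta* is a function $\{\pm1\}^n\to\{\pm1\}$ that depends on at most $k$ coordinates.

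**Theorem 3.** *Fix $\kappa>1$. Suppose an algorithm, given independent samples of $(y,f)$, reaches risk $\varepsilon^2$ on every $\kappa$-task in time $\mathrm{poly}(m,1/\varepsilon)$, with a head that can be evaluated in that time. Then $\lfloor\log_2n\rfloor$-juntas are learnable in polynomial time under every distribution. (See Appendix D for the proof.)*

To our knowledge, no such junta learner is known even for the uniform distribution; see [19].

## 5. Recovery under Symmetry

### 5.1 Algorithm Overview

The learner fits the second moments of $\zeta=(y,f)\in\mathbb R^{m+1}$ as a function of the activation pattern $S$. It never estimates $W$.

Let $\mathcal K_S$ be the set of positive semidefinite matrices of order $m+1$ that have trace at most $2$ and vanish outside the rows and columns in $S\cup\{m+1\}$. This closed convex set contains $\zeta\zeta^\top$. We identify matrices with vectors in $\mathbb R^p$, where $p=(m+1)^2$.

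A *moment model* $M$ assigns a matrix $M(S)\in\mathcal K_S$ to every pattern. Let $\theta(S)=(w(S),-1)$ minimize $\theta^\top M(S)\theta$ subject to $\|w(S)\|\le\kappa$, with ties broken by least norm. The associated head is $h_M(y)=w(S)^\top y$. Define
$$N(S)=\big(M(S),\,M(S^c),\,\kappa^{-2}\theta(S)\theta(S)^\top\big)\in\mathbb R^{3p},$$
$$C=\mathbb E\big[(\zeta\zeta^\top-M(S))\,N(S)^\top\big]\in\mathbb R^{p\times3p}.$$
The matrix inside the expectation has Frobenius norm at most $4\sqrt{12}<14$. One step with $\tau=1$ therefore provides $\widehat C=C+14\xi$.

Starting from $M_1=0$, with $\eta=1/(p\sqrt T)$, update
$$M_{t+1}(S)=\mathrm{Proj}_{\mathcal K_S}\big(M_t(S)+\eta\,\widehat C_tN_t(S)\big). \tag{2}$$
Output $h_{M_t}$ for a uniformly random $t\le T$.

Only the matrices $\widehat C_t$ are stored. To evaluate the head, replay (2) on the pair $(S,S^c)$. This takes $O(T)$ matrix operations and convex quadratic problems of polynomial size.

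### 5.2 Symmetry Restores Layer-Wise Optimality

**Theorem 4.** *On every $\kappa$-task with $\mathrm{TV}(Y,-Y)\le\delta$, this learner has risk at most*
$$30\kappa^2\sqrt\delta+O\big(\kappa^2mT^{-1/8}\big),$$
*where the implied constant is absolute. (See Appendix E for the proof.)*

For symmetric data, $O((m\kappa^2/\varepsilon^2)^8)$ steps thus suffice. Some term in $\delta$ is necessary. By Theorem 1, for any fixed $\delta>0$, risk $\delta\rho^{2k-2}/160$ requires $\Omega(m^{k-3})$ steps for each fixed $k$.

The proof uses the fact that symmetry ties the true moments at $S$ and $S^c$ by one unknown linear relation, which is the same for all $S$. A model whose residual is uncorrelated with its own outputs inherits that relation. The relation in turn forces a good predictor to exist within the model.

## 6. Limitations

Our results concern the frozen layer in the definition of layer-wise optimality. NoT itself leaves that layer trainable, and we prove no lower bound for that procedure. We also do not address whether data are forgotten.

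The hard layers are constructed, and we do not show that training produces them. The upper bounds treat linear readouts and use purpose-built learners. The learner in Theorem 2 saves steps at the price of exponential computation. We have not optimized the polynomial or the dependence on $\delta$ in Theorem 4.

## 7. Conclusion

A negated ReLU layer can keep all the information in its input and still be much harder to train on. For noisy gradient methods, the worst-case cost is $m^{\alpha\pm6\kappa}$ steps. Symmetry of the pre-activations reduces this to a polynomial. A polynomial recovery guarantee for ReLU therefore needs more than good conditioning, and adding symmetry is enough for linear readouts.

# Supplementary Material

## A. A Layer Built from Chains

Take a finite set of *sites*, partitioned into directed paths called *chains*. Each site $i$ has two input coordinates $(u_i,v_i)$. Let $\bar v_i$ be the $v$-coordinate of its predecessor, or $0$ if it has none. The linear map $v\mapsto\bar v$ has norm at most $1$.

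Each site contributes six coordinates to $Vx$. Omitting the index $i$, they are $\frac1{2(1+\rho)}$ times
$$\sqrt2u,\quad-\sqrt2u,\quad u+\sqrt2(v-\rho\bar v),\quad u-\sqrt2(v-\rho\bar v),\quad -u+\sqrt2(v+\rho\bar v),\quad-u-\sqrt2(v+\rho\bar v).$$
Let $e_i\in\mathbb R^m$ be the unit vector equal to $\frac12(0,0,-1,1,-1,1)$ on these coordinates and zero elsewhere. Call $x$ *gated* if $|u_i|>\sqrt2|v_i\pm\rho\bar v_i|$ for all $i$ and both signs. Put $s_i=\operatorname{sign}u_i$, with $\operatorname{sign}0=1$.

**Lemma 1.** *At a gated point, no pre-activation vanishes and (1) holds. The block of $\sigma(Vx)$ at site $i$ is a fixed function of $u_i$ and $v_i-\rho s_i\bar v_i$, while*
$$e_i^\top\sigma(Wx)=\frac{v_i+\rho s_i\bar v_i}{\sqrt2(1+\rho)}. \tag{3}$$
*Moreover, both maps $x\mapsto\sigma(\pm Vx)$ are bi-Lipschitz on $\mathbb R^d$ with constants $1/(4\kappa)$ and $\sqrt2$.*

*Proof.* Up to the common factor, the positive coordinates of $Vx$ at a site are
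$$\sqrt2|u|,\qquad |u|\pm\sqrt2(v-\rho s\bar v).$$
The other three are negative, and their absolute values are
$$\sqrt2|u|,\qquad |u|\mp\sqrt2(v+\rho s\bar v).$$
This gives the description of $\sigma(Vx)$ and (3).

For a direction $x'=(u',v')$, summing squares gives
$$(1+\rho)^2\|V_Sx'\|^2=\|u'\|^2+\|v'-\rho\,s\odot\bar v'\|^2.$$
The last norm lies between $(1-\rho)\|v'\|$ and $(1+\rho)\|v'\|$. The same identity holds for $S^c$ with $-s$ in place of $s$. Since $(1-\rho)/(1+\rho)=1/\kappa$, we obtain (1). Gated points exist, so $\|V\|\le\sqrt2$, which is the upper Lipschitz bound.

At an arbitrary point, each site has a nonnegative coordinate $\sqrt2su$. At least one of $su\pm\sqrt2(v-\rho s\bar v)$ is also nonnegative. For real $\lambda,\mu$ we have $2\lambda^2+(\lambda\pm\sqrt2\mu)^2\ge\lambda^2+\mu^2$. Hence the rows with nonnegative pre-activation always have least singular value at least $1/(2\kappa)$.

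By [6, Theorem 1(i)], if those rows have least singular value at least $c$ at every point, then the layer has lower Lipschitz constant at least $c/2$. This gives the bound for $V$. Replacing $x$ by $-x$ gives it for $W$. ∎

## B. Proof of Theorem 1

**The tasks.** The sites are the pairs $(j,r)\in[2k]\times[R]$, and we call $j$ the *column*. A task is indexed by permutations $\pi=(\pi_1,\dots,\pi_{k-1})$ of $[R]$. Put $\pi_j=\mathrm{id}$ for $j\ge k$. Chain $r$ visits $(j,\pi_j(r))$ for $j=1,\dots,2k$. Thus $d=4kR$ and $m=12kR$.

Draw a uniform sign $b$. Draw signs $s_i$ for the first $k$ columns uniformly, conditioned on their product along each chain being $b$. Set the remaining signs to $+1$. At a site $i$ in column $j$, let
$$u_i=3\rho^{j-1}s_i,\qquad v_i=\rho^{j-1}\prod_{i'\le i}s_{i'},$$
where the product runs along the chain up to $i$.

In the first column, $v_i\pm\rho s_i\bar v_i=s_i$. In all other columns,
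$$v_i-\rho s_i\bar v_i=0,\qquad v_i+\rho s_i\bar v_i=2v_i.$$
Since $2\sqrt2<3$, this point $x$ is gated. Its squared norm is $\nu^2=10R\sum_{j=1}^{2k}\rho^{2j-2}$.

With probability $\delta$, set $X=x/\nu$; we call this the *hard part*. Otherwise set $v=0$ and $u=\pm(1,\dots,1)/\sqrt{2kR}$, with a uniform sign. This second part is gated and symmetric. Lemma 1 now gives (1) and item 1.

Let $\nu'^2=R\sum_{j=k}^{2k}\rho^{2j-2}$, and define the unit readout
$$a=\frac1{\nu'}\sum_{j=k}^{2k}\sum_{r=1}^R\rho^{j-1}e_{(j,r)}.$$
On the hard part, $v_i=\rho^{j-1}b$ in every column $j\ge k$, before division by $\nu$. Hence (3) gives $f=\gamma b$, where
$$\gamma=\frac{\sqrt2\,\nu'}{(1+\rho)\nu}\ge\frac{\rho^{k-1}}{\sqrt{40}}.$$
The inequality uses $\sum_{j=0}^{k}\rho^{2j}\ge\frac12\sum_{j=0}^{2k-1}\rho^{2j}$. On the symmetric part, $f=0$. On both parts, (3) expresses $f$ as the same linear function of $X$, with coefficient norm $\sqrt2/(1+\rho)$. This proves item 2.

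By Lemma 1, the features on the hard part are a function $y(s)$ of the signs, and **this function does not depend on $\pi$**. The law of $(y,f)$ on the symmetric part does not depend on $\pi$ either.

**One step reveals little.** For a set $U$ of sites in the first $k$ columns, write $\chi_U(s)=\prod_{i\in U}s_i$. For $I\subseteq[R]$, let $U_\pi(I)$ consist of the sites in those columns that lie on the chains indexed by $I$. Relative to the uniform measure, the law $P_\pi$ of $(s,b)$ has density
$$\prod_{r=1}^R\big(1+b\chi_{U_\pi(\{r\})}(s)\big)=\sum_{I\subseteq[R]}b^{|I|}\chi_{U_\pi(I)}(s).$$
Keep only the terms $I=\emptyset$ and $I=[R]$. They form the density of a probability law $P_0$ that does not depend on $\pi$. Because $R$ is even, $b$ is uniform and independent of $s$ under $P_0$.

**Lemma 2.** *For every vector-valued $\phi(s,b)$ with $\|\phi\|\le1$, and uniformly random $\pi$,*
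$$\mathbb E_\pi\|\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi\|^2\le\Delta:=R^{3-k}.$$

*Proof.* For $U$ with equally many sites in each of the $k$ columns, let $\widehat\phi(U)$ be the uniform average of $\phi\,b^{|U|/k}\chi_U$. Bessel's inequality gives $\sum_U\|\widehat\phi(U)\|^2\le1$.

Put $q_I=\binom R{|I|}^{1-k}$. By Cauchy–Schwarz, with sums over $0<|I|<R$,
$$\|\mathbb E_{P_\pi}\phi-\mathbb E_{P_0}\phi\|^2=\Big\|\sum_I\widehat\phi(U_\pi(I))\Big\|^2\le\Big(\sum_Iq_I\Big)\sum_I\frac{\|\widehat\phi(U_\pi(I))\|^2}{q_I}.$$
For fixed $I$, the set $U_\pi(I)$ is uniform among the $1/q_I$ sets that equal $I$ in column $k$ and have $|I|$ sites in each earlier column. These families are disjoint for different $I$. The last sum therefore has expectation at most $1$. Finally,
$$\sum_Iq_I=\sum_{i=1}^{R-1}\binom Ri^{2-k}\le R^{3-k}.\qquad∎$$

**Many steps.** Run the learner in a reference experiment in which $P_0$ replaces $P_\pi$ on the hard part. This run does not depend on $\pi$.

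Given the learner's internal randomness and the past responses, the next response is Gaussian with covariance $\tau^2I$ in both experiments. The two means differ by $\delta(\mathbb E_{P_\pi}\phi_t-\mathbb E_{P_0}\phi_t)$. The chain rule for relative entropy and Lemma 2 give
$$\mathbb E_\pi\,\mathrm{KL}(\text{reference run}\,\|\,\text{run on }\pi)\le\frac{T\Delta}{2\tau^2}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between the two runs is at most $\sqrt{T\Delta}/(2\tau)$.

Let $h$ be the head produced by the reference run. Under $P_0$, the event $\operatorname{sign}h(y(s))\ne b$ has probability $1/2$. Apply Lemma 2 to $\phi=b\operatorname{sign}h(y(s))$. It shows that the probability of this event under $P_\pi$, averaged over $\pi$, is at least $(1-\sqrt\Delta)/2$. For the actual run, the average is therefore at least
$$\tfrac12\big[1-\sqrt\Delta-\sqrt{T\Delta}/\tau\big].$$
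On this event $(h-f)^2\ge\gamma^2$, and the hard part has probability $\delta$. Some $\pi$ attains at least the average risk, which proves item 3. ∎

## C. Proof of Theorem 2

We use $\ln(1/\rho)=2\operatorname{artanh}(1/\kappa)\ge2/\kappa$. Implied constants in this appendix may depend on $\kappa$ and $\varepsilon$.

### C.1 Lower Bound

The claim is trivial if $\alpha\le6\kappa$. Otherwise take
$$k=1+\Big\lfloor\frac{\ln(1/(13\varepsilon))}{\ln(1/\rho)}\Big\rfloor>\alpha-1.3\kappa>4.$$
Apply Theorem 1 with $\delta=1$ and the largest even $R\le m/(12k)$. Then $\gamma\ge13\varepsilon/\sqrt{40}>2\varepsilon$, so risk at most $\varepsilon^2$ requires $1+\sqrt T\ge R^{(k-3)/2}/2$. Hence $T=\Omega(m^{k-3})$, and $k-3>\alpha-4.3\kappa$.

### C.2 Upper Bound

**A polynomial decoder.** Let $\ell=\lceil\ln(12/\varepsilon)/\ln(1/\rho)\rceil$, and let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define
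$$Q(\omega)=\frac{\mathsf T_\ell\big(\frac{\kappa^2+1-2\kappa^2\omega}{\kappa^2-1}\big)}{\mathsf T_\ell\big(\frac{\kappa^2+1}{\kappa^2-1}\big)}=1-\sum_{j=0}^{\ell-1}c_j\omega^{j+1}.$$
The denominator equals $(\rho^\ell+\rho^{-\ell})/2$, so $|Q|\le2\rho^\ell$ on $[\kappa^{-2},1]$.

All roots of $Q$ are positive, so its coefficients alternate in sign. Since $\mathsf T_\ell(z)\le(2z)^\ell/2$ for $z\ge1$,
$$1+\sum_j|c_j|=Q(-1)\le\Big(\frac{2(3\kappa^2+1)}{(\kappa+1)^2}\Big)^\ell\le6^\ell.$$

Let $\iota\in\{0,1\}^m$ be the indicator of $S$. Put $D=\operatorname{diag}(\iota)$, $H=V^\top DV$ and $K=VV^\top$. We have $f=a^\top y-a^\top VX$ and $HX=V^\top y$. Therefore
$$\Big|f-a^\top y+\sum_{j<\ell}c_j\,a^\top(KD)^jKy\Big|=|a^\top VQ(H)X|\le2\sqrt2\rho^\ell\le\varepsilon/4. \tag{4}$$

**A finite class of linear heads.** Define
$$\Phi(y)=(\ell m^{\ell-1})^{-1/2}\,(\iota^{\otimes j}\otimes y)_{0\le j<\ell},$$
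so that $\|\Phi\|\le1$. The term $a^\top(KD)^jKy$ is the inner product of $\iota^{\otimes j}\otimes y$ with the tensor
$$(K^\top a)_{i_1}K_{i_1i_2}\cdots K_{i_ji_{j+1}}.$$
Summing squares from the last index backwards bounds its Euclidean norm by $\|a\|\|K\|^{j+1}$. The corresponding product bound also holds when the copies of $K$ are different matrices.

Thus (4) reads $|f-\langle w(a,K),\Phi\rangle|\le\varepsilon/4$ for an explicit polynomial map $w$. On the unit ball of the norm $\max(\|a\|,\|K\|/2)$, this map is bounded by
$$B=12^\ell\sqrt{\ell m^{\ell-1}}.$$
Changing one factor at a time shows that it is $(\ell+1)B$-Lipschitz there.

Take a net of this $(m^2+m)$-dimensional ball with radius $\varepsilon/(4(\ell+1)B)$, and let $\mathcal W$ be its image. The volume bound gives $L:=\ln(2|\mathcal W|)=O(m^2\ln m)$. For every task, some $w^*\in\mathcal W$ has zero value of the convex loss
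$$\mathcal L(w)=\mathbb E\big(|\langle w,\Phi\rangle-f|-\varepsilon/2\big)_+.$$

**Training.** Let $w_t$ be the mean of $\mathcal W$ under weights proportional to $\exp(-\eta\sum_{t'<t}\langle\widehat g_{t'},w\rangle)$. Query a per-example subgradient of $\mathcal L$ at $w_t$, which has norm at most $1$, and call the response $\widehat g_t$. Hoeffding's lemma gives the usual exponential-weights inequality
$$\sum_t\langle\widehat g_t,w_t-w^*\rangle\le\frac L\eta+\frac\eta2\sum_t\max_{w\in\mathcal W}\langle\widehat g_t,w\rangle^2.$$
Each maximum has expectation $O(B^2L)$, by Gaussian tails and a union bound. The conditional mean of $\widehat g_t$ is a subgradient of $\mathcal L$ at $w_t$. With $\eta=1/(B\sqrt T)$, the average iterate $\bar w$ therefore satisfies
$$\mathbb E\mathcal L(\bar w)=O(BL/\sqrt T).$$

Output $\langle\bar w,\Phi\rangle$ clipped to $[-1,1]$. Clipping does not increase the error and bounds it by $2$, so the risk is at most $\varepsilon^2/2+4\,\mathbb E\mathcal L(\bar w)$. Hence $T=O(m^{\ell+3}\ln^2m)$ steps suffice. Finally, $\ell+3<\alpha+1.25\kappa+4<\alpha+5.25\kappa$. ∎

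## D. Proof of Theorem 3

Let $F$ be a $k$-junta with $k=\lfloor\log_2n\rfloor$. Write $F=\sum_{r=1}^q\widehat F(U_r)\chi_{U_r}$, where $q\le n$ and $|U_r|\le k$.

Use the layer of Appendix A with sites $(r,i)\in[n]\times\{0,\dots,n\}$. For $r\le q$, one chain starts at $(r,0)$ and visits the sites $(r,i)$ with $i\in U_r$. Every other site forms a chain by itself.

Given $s\in\{\pm1\}^n$, put $s_0=1$, $u_{(r,i)}=3s_i$ and $v_{(r,0)}=1$. For $i\ge1$, put $v_{(r,i)}=\rho s_i\bar v_{(r,i)}$. This point is gated. Dividing it by $\nu=\sqrt{10n(n+1)}$ gives an input $X$ of norm at most $1$.

Before this division, $v-\rho s\bar v$ equals $1$ when $i=0$ and $0$ otherwise. By Lemma 1, the features $y$ can therefore be computed from $s$ without knowing $F$.

At the last site $i_r$ of chain $r\le q$, again before division, we have $v+\rho s\bar v=\beta_r\chi_{U_r}(s)$. Here $\beta_r=1$ if $U_r$ is empty, and $\beta_r=2\rho^{|U_r|}$ otherwise. In both cases $\beta_r\ge\rho^k$. By Parseval's identity, the readout
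$$a=\sum_{r\le q}\widehat F(U_r)\frac{\rho^k}{\beta_r}\,e_{i_r}$$
has norm at most $1$. By (3), the label is $f=\gamma F(s)$, where $\gamma=\rho^k/(\sqrt2(1+\rho)\nu)$ is known and at least $n^{-O(1)}$.

Samples of $(s,F(s))$ thus yield samples from a $\kappa$-task with $m=6n(n+1)$. A head with risk $\gamma^2\varepsilon'$ gives the classifier $\operatorname{sign}h(y(s))$, whose expected error is at most $\varepsilon'$. ∎

## E. Proof of Theorem 4

Write $z=VX$. Regard $\zeta(z)=(\sigma(z),a^\top\sigma(-z))$ and the pattern $S$ as functions of $z$, and note that $-z$ has pattern $S^c$. For a moment model $M$, let
$$G(z)=\zeta(z)\zeta(z)^\top-M(S).$$
Almost surely $\|G(z)\|_F\le4$ and $\|G(-z)\|_F\le4$.

**Lemma 3.** *Every moment model satisfies*
$$\mathbb E(h_M(y)-f)^2\le3\kappa^2\sqrt{7\|C\|_*+96\delta}+\kappa^2\|C\|_*.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker V^\top$. Define linear maps on $\mathbb R^{m+1}$ by
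$$A(y,f)=(\Pi y,f),\qquad A'(y,f)=(\Pi y,a^\top y).$$
Then $\|A\|\le1$ and $\|A'\|^2\le2$. Since $\sigma(z)-\sigma(-z)=z$ lies in the range of $V$,
$$A\zeta(z)=A'\zeta(-z). \tag{5}$$
Measure the model's violation of this relation by
$$\Lambda(S)=AM(S)A^\top-A'M(S^c)A'^\top.$$
This is a fixed linear function of $N(S)$ with operator norm at most $\sqrt5$. Also $\|\Lambda(S)\|_F\le6$.

*Step 1: the violation is small.* By (5), $\Lambda(S)=A'G(-z)A'^\top-AG(z)A^\top$. Consequently
$$\mathbb E\|\Lambda(S)\|_F^2=\mathbb E\langle\Lambda(S),A'G(-z)A'^\top\rangle-\mathbb E\langle\Lambda(S),AG(z)A^\top\rangle.$$
The first integrand is bounded by $48$ in absolute value, under the laws of both $z$ and $-z$. Replacing $z$ by $-z$ in it changes its mean by at most $96\delta$. Thus
$$\mathbb E\|\Lambda(S)\|_F^2\le\mathbb E\big\langle G(z),\,A'^\top\Lambda(S^c)A'-A^\top\Lambda(S)A\big\rangle+96\delta.$$
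The second argument of the inner product equals $JN(S)$ for a fixed matrix $J$ with $\|J\|\le3\sqrt5<7$. The expectation is $\langle J,C\rangle$, so
$$\mathbb E\|\Lambda(S)\|_F^2\le7\|C\|_*+96\delta. \tag{6}$$

*Step 2: the model admits a good predictor.* Fix a pattern $S$ that satisfies (1). Define $c\in\mathbb R^m$ by setting $c_{S^c}=a_{S^c}$ and taking the least-norm solution of
$$V_S^\top c_S=-V_{S^c}^\top a_{S^c}.$$
Then $\Pi c=c$ and $\|c_S\|\le\kappa$. The vector $\theta^*=(c,-1)$ satisfies $\|\theta^*\|^2\le3\kappa^2$, and
$$A^\top\theta^*=\theta^*,\qquad A'^\top\theta^*=(c-a,0).$$
The last vector vanishes on $S^c\cup\{m+1\}$, so $M(S^c)$ annihilates it. Moreover, $M(S)$ ignores the coordinates in $S^c$, and $c_S$ extended by zeros is feasible in the definition of $\theta(S)$. Hence
$$\theta(S)^\top M(S)\theta(S)\le\theta^{*\top}M(S)\theta^*=\theta^{*\top}\Lambda(S)\theta^*\le3\kappa^2\|\Lambda(S)\|_F. \tag{7}$$

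*Step 3: transfer to the data.* We have
$$\mathbb E(h_M(y)-f)^2=\mathbb E\,\theta(S)^\top M(S)\theta(S)+\mathbb E\langle G(z),\theta(S)\theta(S)^\top\rangle.$$
The last term is $\kappa^2$ times the trace of the third $p\times p$ block of $C$, so it is at most $\kappa^2\|C\|_*$. Combining (6), (7) and Jensen's inequality proves the lemma. ∎

*Proof of Theorem 4.* Let $\Psi_t=\mathbb E_z\|G_t(z)\|_F^2$, so that $\Psi_1\le4$. The projection in (2) does not increase the distance to $\zeta\zeta^\top\in\mathcal K_S$. Since $\|N_t(S)\|^2\le12$,
$$\Psi_{t+1}\le\Psi_t-2\eta\langle\widehat C_t,C_t\rangle+12\eta^2\|\widehat C_t\|_F^2.$$
Given the past, $\widehat C_t$ has mean $C_t$ and $\mathbb E\|\widehat C_t\|_F^2\le196(1+3p^2)$. Taking expectations and summing yields
$$\frac1T\sum_{t=1}^T\mathbb E\|C_t\|_F^2\le\frac2{\eta T}+1176\,\eta(1+3p^2)=O(p/\sqrt T).$$
We have $\|C_t\|_*\le\sqrt p\,\|C_t\|_F$. For a uniformly random $t$, Jensen's inequality then gives
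$$\mathbb E\sqrt{\|C_t\|_*}=O(\sqrt p\,T^{-1/8}).$$
Also $\|C_t\|_*\le14$, because $C_t$ is an average of matrices of rank at most one and norm at most $14$. Hence $\|C_t\|_*\le\sqrt{14\|C_t\|_*}$.

Substituting into Lemma 3, with $3\sqrt{96}<30$ and $\sqrt p=m+1$, bounds the risk by $30\kappa^2\sqrt\delta+O(\kappa^2mT^{-1/8})$. ∎
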